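\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the Number of Layers of a Boolean Threshold Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean threshold autoencoder passes each of $n$ given binary vectors of dimension $D$ through a middle layer of $d$ nodes and then reproduces it. Melkman et al.\ showed that seven layers and $O(D\sqrt n)$ nodes suffice when $d$ is about $\log n$, and five layers when $d$ is about $2\sqrt n$. Akutsu and Melkman lowered the size of the seven-layer network to $O(\sqrt{nD})$, for $D\le n$. We attain this size with six layers and $d\le\lceil\frac32\log n\rceil$, and with five layers and $d=O(n^{1/3})$. Neither the constant $3/2$ nor the exponent $1/3$ can be reduced. With seven layers and $d=\lceil\log n\rceil$ we attain it using only the weights $-1,0,1$, provided that $D\ge\log^2n$, and for such weights it is optimal. The principal ingredient of the five-layer result is that any $n$ vertices of a Boolean cube, of any dimension, can be separated from one another by $O(n^{1/3})$ hyperplanes. This bound is tight up to a factor $(\log n)^{1/3}$.
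\end{abstract}

\section{Introduction}

An autoencoder is a neural network that has to reproduce its input although one of its layers, the \emph{middle layer}, is narrow. The part up to this layer is the \emph{encoder}, and the part from this layer on is the \emph{decoder}. A basic question is how the achievable compression depends on the numbers of layers and nodes.

Melkman, Guo, Ching, Liu and Akutsu \cite{M} raised this question for layered \emph{Boolean threshold networks} (BTNs) that must reproduce $n$ given vectors of $\{0,1\}^D$ exactly. Their main result \cite[Theorem 22]{M} is a seven-layer autoencoder with $2\lceil\log\sqrt n\rceil$ middle nodes and $O(D\sqrt n)$ hidden nodes. They also gave two five-layer autoencoders. One has $2\lceil\sqrt n\rceil$ middle nodes, and the other has $\lceil\log n\rceil$ middle nodes but $2n$ further hidden nodes \cite[Theorems 19 and 21]{M}. On the negative side, three layers do not suffice for $\lceil\log n\rceil$ middle nodes \cite[Theorem 16]{M}. They asked for lower bounds and for networks with fewer layers or nodes.

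Akutsu and Melkman \cite{AM} addressed the number of nodes. Their decoder reduces the size of the seven-layer network to $O(\sqrt{nD})$ when $D\le n$. They also proved a lower bound $\Omega(\sqrt{nD/d})$ for decoders with $d<D/3$ inputs, and left lower bounds for encoders open. Autoencoders with ReLU activations are treated in \cite{Sun}. The related problem of memorizing one label per vector has been solved with small weights by Rajput et al.\ \cite{Raj}, whose depth grows with $n$, and by Harel et al.\ \cite{Har}, whose depth is 14.

This paper addresses the number of layers. Suppose that $O(\sqrt{nD})$ hidden nodes are available and that $\log^3n\le D\le n/\log^3n$. We prove the following.
\begin{itemize}
\item With seven layers, $\lceil\log n\rceil$ middle nodes suffice even if all weights are in $\{-1,0,1\}$. The encoder of \cite{M} needs a weight of magnitude at least $(n-1)/D$, since it uses an integer linear form with $n$ distinct values.
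\item With six layers, the smallest possible middle layer has $\frac12\log(n^3/D)+O(\log\log n)$ nodes. Thus a middle layer of logarithmic size does not require a seventh layer.
\item With five layers, $O(n^{1/3})$ middle nodes suffice. The smallest possible number is $\min\{\sqrt D,n^{1/3}\}$ up to a logarithmic factor. For fixed $\varepsilon>0$ and $n^\varepsilon\le D\le n^{2/3-\varepsilon}$ it is $\Theta(\sqrt D\log n)$.
\item With four layers, the dimension cannot even be halved.
\end{itemize}
We also extend the negative result of \cite{M} from three layers to four, and from $\log n$ middle nodes to $\Omega(\min\{\sqrt D,(n/\log n)^{1/3}\})$, however wide the other layers are. Table~\ref{tbl} lists the bounds. Logarithms are to base 2.

\begin{table}[ht]
\centering\small
\caption{Summary of results (Theorems \ref{t:upper} and \ref{t:lower}) for $\log^4n\le D\le n$ and $\log n\le d\le D/2$. The quantity $\tau$ is $\min\{\sqrt D,n^{1/3}\}$ up to a logarithmic factor (Theorems \ref{t:tauup} and \ref{t:taulow}).}
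\label{tbl}
\smallskip
\begin{tabular}{|c|l|ll|}
\hline
layers & constraint & hidden nodes sufficient & hidden nodes necessary\\
\hline
7 & weights $-1,0,1$ & $O(\sqrt{nD})$ & $\Omega(\sqrt{nD})$\\
6 & & $O(\sqrt{nD}+n^2/2^d)$ & $\Omega(\sqrt{nD/\log n}+n^2/(2^d\log^2n))$\\
\hline
5 & $d\ge\tau(n,D)$ & $O(\sqrt{nD})$ & $\Omega(\sqrt{nD/\log n})$\\
5 & $d<\tau(\lfloor n/2\rfloor,D)$ & $2n+d$, from \cite{M} & $\Omega(n)$\\
\hline
4 & $d\ge\tau(n,D)$ & $n+d$ & $\Omega(n/\log n)$\\
4 & $d<\tau(\lfloor n/2\rfloor,D)$ & \multicolumn{2}{l|}{some sets have no perfect autoencoder}\\
\hline
\end{tabular}
\end{table}

\section{Problem Definitions}

We write $[P]$ for the truth value of $P$. A \emph{threshold function} is a function $[a\cdot x\ge\theta]$ of a binary vector $x$. Because the domain is finite, real and integer weights give the same functions, as do strict and weak inequalities. In a BTN, every node outside the input layer computes a threshold function of the preceding layer. The input and output layers are included in the number of layers, and the nodes of all other layers are \emph{hidden}. A BTN has \emph{unit weights} if every vector $a$ has entries in $\{-1,0,1\}$; the thresholds $\theta$ are unrestricted.

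Throughout, $n\ge2$ and $X_n=\{x^0,x^1,\dots\}$ is a set of at most $n$ distinct vectors of $\{0,1\}^D$. Implied constants are absolute unless stated otherwise, and lower bounds are asserted for all sufficiently large $n$.

\begin{definition}[\cite{M}]
A BTN is a \emph{perfect encoder} for $X_n$ if it is injective on $X_n$. A \emph{perfect autoencoder} for $X_n$ is a BTN that maps every vector of $X_n$ to itself and in which one hidden layer is designated as the middle layer.
\end{definition}

As in \cite{M,AM}, the middle layer need not be the central one. It belongs to both the encoder and the decoder. So in an $L$-layer autoencoder the numbers of layers of these two parts are at least 2 and add up to $L+1$.

\begin{definition}
$N_L(n,D,d)$ is the least $N$ such that every $X_n$ has a perfect autoencoder with at most $L$ layers, $d$ middle nodes, and at most $N$ hidden nodes. It is $\infty$ if there is no such $N$. Further, $\tau(n,D)$ is the least $d$ such that every $X_n$ has a two-layer perfect encoder with $d$ output nodes.
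\end{definition}

In geometric terms, $\tau(n,D)$ is the number of hyperplanes needed in the worst case to separate $n$ vertices of the $D$-cube from one another.

For a binary vector $v$, the \emph{detector}
\[
\delta_v(x)=\Big[\sum_j(2v_j-1)x_j\ge\sum_jv_j\Big]
\]
has unit weights and equals $[x=v]$. We use three standard facts.
\begin{enumerate}
\item[(F1)] On a list of $m$ points, the threshold functions of $k$ variables have at most $\sum_{i\le k+1}\binom mi\le(m+1)^{k+1}$ different lists of values \cite{Ant}.
\item[(F2)] A sum of at most $k$ independent uniform signs has absolute value at least $t>0$ with probability at most $2e^{-t^2/(2k)}$ (Hoeffding's inequality).
\item[(F3)] A continuous odd map from the unit sphere of $\R^{k+1}$ to $\R^k$ has a zero (the Borsuk--Ulam theorem \cite{Mat}).
\end{enumerate}

\section{How Shallow Can an Encoder Be?}

We consider encoders with two, three and four layers, in this order. For two layers, \cite[Theorem 5]{M} gives $\tau(n,D)=O(\sqrt D\log n)$ by means of random hyperplanes. Our first bound does not depend on the dimension.

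\begin{theorem}\label{t:tauup}
For all $n$ and $D$, $\tau(n,D)\le2400\,n^{1/3}$. If $D\le n^{2/3}$, then also
$\tau(n,D)=O\big(\sqrt D\log(2n/D^{3/2})\big)$.
\end{theorem}

The hyperplanes will be chosen one at a time. If the cells that remain to be split lie in a space of low dimension, a random hyperplane splits many of them. Otherwise there are enough degrees of freedom to split many of them deliberately. The second idea is familiar for points in general position \cite{Baum}, but vertices of a cube can be far from general position.

For $x\in\{0,1\}^D$ put $\hat x=(x,1)\in\R^{D+1}$. Every subspace $W\subseteq\R^{D+1}$ projects injectively onto some $\dim W$ coordinates. We can therefore fix $S(W)\subseteq\{1,\dots,D\}$, with $|S(W)|\le\dim W$, such that
\begin{equation}\label{e:S}
\text{no nonzero vector of $W$ vanishes on } S(W)\cup\{D+1\}.
\end{equation}
For a threshold function $f$ and a nonempty set $C$, let $\beta_f(C)\le\frac12$ be the fraction of $C$ on which $f$ takes its less frequent value. It is 0 if $f$ is constant on $C$.

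The first lemma is the usual random hyperplane estimate, cf.\ \cite{M,Raj}. The second is a variant of the ham sandwich theorem \cite{Mat}.

\begin{lemma}\label{l:random}
For each nonempty set $S$ of coordinates there is a random threshold function that separates any two vectors differing on $S$ with probability at least $1/(2\sqrt{|S|})$.
\end{lemma}
\begin{proof}
Take $[\sum_{j\in S}g_j(2x_j-1)\ge0]$ with independent standard normal $g_j$. If $x,y$ differ on $S$, the unit vectors $(2x_j-1)_{j\in S}/\sqrt{|S|}$ and $(2y_j-1)_{j\in S}/\sqrt{|S|}$ are at distance at least $2/\sqrt{|S|}$. Their angle is at least as large, and the probability of separation is this angle divided by $\pi$.
\end{proof}

\begin{lemma}\label{l:ham}
Given nonempty $C_1,\dots,C_k\subseteq\{0,1\}^D$, there is a linear form $\lambda$ on $\R^{D+1}$ with the following properties.
\begin{enumerate}
\item On each $C_i$, the value $\lambda(\hat x)$ is positive for at most half of the vectors and negative for at most half.
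\item The vectors $\hat x$ with $x\in\bigcup_iC_i$ and $\lambda(\hat x)=0$ span a space of dimension at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a linear map $P:\R^{D+1}\to\R^{k+1}$ that sends every $k+1$ linearly independent vectors $\hat x$ to a basis. This is possible because it only requires finitely many nonzero polynomials in the entries of $P$ not to vanish.

For a unit vector $u\in\R^{k+1}$, let $M_i(u)$ be the median of the numbers $u\cdot P\hat x$, $x\in C_i$, where the two central values are averaged if $|C_i|$ is even. Each $M_i$ is continuous and odd, so by (F3) they have a common zero $u$. The form $\lambda(w)=u\cdot Pw$ has the first property. It has the second because $u$ cannot be orthogonal to a basis.
\end{proof}

\begin{lemma}\label{l:cut}
If each of $C_1,\dots,C_m\subseteq\{0,1\}^D$ has at least two elements, then some threshold function $f$ satisfies $\sum_i\beta_f(C_i)\ge m^{2/3}/100$.
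\end{lemma}
\begin{proof}
We prove the bound $m^{2/3}/60$ when all sets are pairs, and when all sets have at least three elements. The lemma follows by keeping the more numerous kind, since $60\cdot2^{2/3}<100$.

\emph{Pairs.} It suffices to separate $m^{2/3}/2$ of the pairs. Let $W$ be the span of all $\hat x$, $x\in\bigcup_iC_i$. By (\ref{e:S}), the two members of each pair differ on $S(W)$. If $\dim W\le m^{2/3}$, we are done by Lemma \ref{l:random}.

Otherwise we select pairs one by one. We maintain a linear form $\lambda$ on the span $U$ of the selected vectors $\hat x$ that takes strictly opposite signs on each selected pair. If $U\ne W$, select a pair $\{x,y\}$ with $\hat x\notin U$. If $\hat y\notin U+\R\hat x$, extend $\lambda$ by $\lambda(\hat x)=1$ and $\lambda(\hat y)=-1$. If instead $\hat y=t\hat x+w$ with $w\in U$, then $w\ne0$, because $\hat x$ and $\hat y$ are not proportional. Perturb $\lambda$ so that $\lambda(w)\ne0$ and the earlier signs are kept. Then set $\lambda(\hat x)=-\epsilon\lambda(w)$, where $\epsilon>0$ and $\epsilon|t|<1$. The value $\lambda(\hat y)=(1-\epsilon t)\lambda(w)$ has the opposite sign. Each step raises $\dim U$ by at most 2. So after $\lambda$ is extended to $\R^{D+1}$, the function $[\lambda(\hat x)>0]$ separates at least $\frac12\dim W>m^{2/3}/2$ pairs.

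\emph{Larger sets.} Put $k=\lceil m^{2/3}/2\rceil$. Choose a uniformly random three-element subset $T_i$ of each $C_i$, independently. For a set $S$ of coordinates, let $p_i(S)$ be the probability that the vectors of $T_i$ do not all agree on $S$.

Suppose first that $\sum_ip_i(S)\ge m/8$ for some $S$ with $|S|\le3(k-1)<\frac32m^{2/3}$. A fixed $f$ is nonconstant on $T_i$ with probability at most $3\beta_f(C_i)$. Hence the random function of Lemma \ref{l:random} satisfies
\[
\E\sum_i\beta_f(C_i)\ge\frac13\cdot\frac m8\cdot\frac1{2\sqrt{|S|}}\ge\frac{m^{2/3}}{60}.
\]

Suppose now that there is no such $S$. We choose distinct nonrandom indices $i_1,\dots,i_k$ such that the span $W_j$ of the vectors $\hat x$, $x\in T_{i_1}\cup\dots\cup T_{i_j}$, satisfies
\begin{equation}\label{e:dim}
\E\dim W_j\ge 3j/2 .
\end{equation}
Let $i_1,\dots,i_{j-1}$ be given, and let $S=S(W_{j-1})$, where $W_0=\{0\}$. This random set has at most $3(k-1)$ elements, so $\sum_i\E\,p_i(S)<m/8$. At least $m/2$ indices are unused, so some unused index $i_j$ has $\E\,p_{i_j}(S)\le1/4$. The triple $T_{i_j}=\{x,y,z\}$ is independent of $S$, and thus its vectors agree on $S$ with probability at least $3/4$. No three vertices of a cube are collinear, so $\hat y-\hat x$ and $\hat z-\hat x$ span a plane. When $x,y,z$ agree on $S$, this plane meets $W_{j-1}$ only in 0, by (\ref{e:S}), and the dimension grows by at least 2. This proves (\ref{e:dim}).

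Apply Lemma \ref{l:ham} to $C_{i_1},\dots,C_{i_k}$. The resulting form $\lambda$ does not depend on the random triples. Let $\epsilon_j$ be the fraction of $C_{i_j}$ on which $\lambda(\hat x)\ne0$. By the second property, $\dim W_k$ is at most $k$ plus the number of sampled vectors with $\lambda(\hat x)\ne0$. Taking expectations gives $3k/2\le k+3\sum_j\epsilon_j$, that is, $\sum_j\epsilon_j\ge k/6$. By the first property, the functions $f_\pm=[\pm\lambda(\hat x)>0]$ satisfy $\beta_{f_+}(C_{i_j})+\beta_{f_-}(C_{i_j})=\epsilon_j$. One of them therefore has $\sum_i\beta_f(C_i)\ge k/12\ge m^{2/3}/24$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tauup}]
A list of threshold functions partitions $X_n$ into \emph{cells}, the classes of vectors on which all the functions agree. We claim that for each real $s\ge1$, at most $2400(n/s)^{1/3}$ functions make all cells have size at most $s$. The case $s=1$ is the first assertion.

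Suppose that all cells have size at most $2t$, where $t\ge1$. Call a cell large if its size exceeds $t$, and let $\mu t$ be the number of vectors in large cells. There are at least $\mu/2$ large cells. If $\mu>0$, append the function that Lemma \ref{l:cut} provides for them. The smaller part of each large cell has size at most $t$, so $\mu$ drops by at least $(\mu/2)^{2/3}/100\ge\mu^{2/3}/160$. By concavity, $\mu^{1/3}$ drops by at least $1/480$. Hence no large cell is left after at most $480(n/t)^{1/3}$ steps. Carry this out for $t=2^Js,\dots,2s,s$, where $2^{J+1}s\ge n$. The claim follows from $480\sum_{j\ge0}2^{-j/3}<2400$.

For the second assertion use the claim with $s=n/D^{3/2}$. After $2400\sqrt D$ functions, at most $ns/2$ pairs are unseparated. Add $\lceil4\sqrt D\ln s\rceil$ independent functions from Lemma \ref{l:random}, with $S=\{1,\dots,D\}$. A pair remains unseparated with probability at most $s^{-2}$, so for some choice at most $n/(2s)$ pairs remain. They involve at most $D^{3/2}$ vectors, which by the first assertion can be separated by another $2400\sqrt D$ functions.
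\end{proof}

Theorem \ref{t:tauup} is nearly optimal.

\begin{theorem}\label{t:taulow}
$\tau(n,D)=\Omega\big(\min\{\sqrt D,(n/\log n)^{1/3}\}\big)$. For fixed $\varepsilon>0$ and $n^\varepsilon\le D\le n^{2/3-\varepsilon}$, we have $\tau(n,D)=\Theta(\sqrt D\log n)$, with constants depending on $\varepsilon$.
\end{theorem}

We need an entropy version of O'Neil's theorem \cite{ON} that a hyperplane cuts an $O(1/\sqrt D)$ fraction of the edges of the cube. Coordinate $j$ is \emph{sensitive} for $f$ at $x$ if flipping $x_j$ changes $f(x)$. Let $\sigma_f(x)$ be the number of sensitive coordinates, and let $H$ be the binary entropy function.

\begin{lemma}\label{l:entropy}
For every threshold function $f$ and uniform $x\in\{0,1\}^D$, $\E\,H(\sigma_f(x)/D)=O(1/\sqrt D)$.
\end{lemma}
\begin{proof}
After complementing and permuting variables, the weights satisfy $a_1\ge\dots\ge a_D\ge0$. Since $f$ is then monotone, $j$ is sensitive with probability $I_j=\E\,(2f(x)-1)(2x_j-1)$. Bessel's inequality gives $\sum_jI_j^2\le1$. For $i<j$,
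\[
I_i-I_j=\E(f\mid x_i=1,x_j=0)-\E(f\mid x_i=0,x_j=1)\ge0.
\]
Consequently $I_j\le j^{-1/2}$.

If $j$ is sensitive at $x$, so is every $i\le j$ with $x_i=x_j$. In that case $\sigma_f(x)\ge j/4$, unless one of the values $0,1$ occurs fewer than $j/4$ times among $x_1,\dots,x_j$. By (F2), this exception has probability at most $2e^{-j/8}$. Using $H(p)\le p\log(e/p)$ we obtain
\[
D\cdot\E\,H(\sigma_f/D)\le\E\sum_{j\text{ sensitive}}\log\frac{eD}{\sigma_f}
\le\sum_{j=1}^D\Big(\frac1{\sqrt j}\log\frac{4eD}j+2e^{-j/8}\log(eD)\Big).
\]
The right side is at most $\sqrt D\int_0^1u^{-1/2}\log(4e/u)\,du+O(\log(eD))=O(\sqrt D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:taulow}]
The hard set is a union of small clusters, as in the lower bound of \cite{Raj} for points on a sphere. We show that
\begin{equation}\label{e:low}
\tau(n,D)=\Omega(\sqrt D\log s)\quad\text{whenever}\quad s:=\Big\lfloor\min\Big\{D,\frac n{D^{3/2}\log n}\Big\}\Big\rfloor\ge2 .
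\end{equation}
Together with Theorem \ref{t:tauup}, this gives the second assertion. For the first we may assume $D\ge2$. Apply (\ref{e:low}) in dimension $\min\{D,\lfloor(n/(2\log n))^{2/3}\rfloor\}$ and pad the vectors with zeros.

To draw a cluster $R$, choose a uniform vertex $x$ and then a uniform $s$-element set of its $D$ neighbours. Put $\phi_f(R)=H(\beta_f(R))\in[0,1]$. Given $x$, the fraction of $R$ on which $f$ differs from $f(x)$ has mean $\sigma_f(x)/D$. Since $H$ is symmetric and concave, Lemma \ref{l:entropy} gives $\E\,\phi_f(R)=O(1/\sqrt D)$ for every $f$.

Let $m=\lfloor n/s\rfloor\ge\frac12D^{3/2}\log n$. Following the symmetrization method of Vapnik and Chervonenkis, draw independent clusters $R_1,R_1',\dots,R_m,R_m'$. By Jensen's inequality,
\[
\E\max_f\sum_i\phi_f(R_i)\le O(m/\sqrt D)+\E\max_fZ_f,\qquad
Z_f=\sum_i\big(\phi_f(R_i)-3\phi_f(R_i')\big).
\]
Condition on the unordered pairs $\{R_i,R_i'\}$, so that only their independent uniform orders remain random. For $a,b\in[0,1]$,
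\[
\tfrac12\big(e^{(a-3b)/2}+e^{(b-3a)/2}\big)=e^{-(a+b)/2}\cosh(a-b)\le e^{-(a+b)/2+(a-b)^2/2}\le1.
\]
So the conditional expectation of each $e^{Z_f/2}$ is at most 1. By (F1), there are at most $(2n+1)^{D+1}$ different restrictions of $f$ to the clusters. Summing over them and using Jensen's inequality again gives $\E\max_fZ_f\le2(D+1)\ln(2n+1)=O(m/\sqrt D)$.

We may thus fix $R_1,\dots,R_m$ such that $\sum_i\phi_f(R_i)=O(m/\sqrt D)$ for all $f$ simultaneously. Their union has at most $n$ vectors. Suppose that $(f_1,\dots,f_d)$ is injective on it. Subadditivity of entropy, applied to a uniform element of $R_i$, gives $\log s\le\sum_k\phi_{f_k}(R_i)$. Summing over $i$ yields $m\log s=O(dm/\sqrt D)$, which is (\ref{e:low}).
\end{proof}

We turn to encoders with hidden layers. A \emph{random parity} is the function $\bigoplus_{j\in S}x_j$ for a uniformly random set $S$ of coordinates. It separates two distinct vectors with probability $1/2$. Random parities were used in \cite[Theorems 8 and 9]{M} to obtain codes of length $2\lceil\log n\rceil$. We need them only on $X_n$, which allows a cheaper implementation.

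\begin{lemma}\label{l:parity}
On $X_n$, every parity equals a linear combination, with coefficients $\pm1$, of $O(\sqrt{D\log n})$ threshold functions with unit weights.
\end{lemma}
\begin{proof}
Let $T$ be the least even integer that is at least $\sqrt{2D\ln(4n)}$. By (F2) and a union bound, there are signs $\epsilon_j$ such that $\ell(x)=\sum_{j\in S}\epsilon_jx_j$ lies in $[-T,T]$ for all $x\in X_n$. The parity is $\ell(x)\bmod2$, and on this range it equals $\sum_{t=-T+1}^T(-1)^{t+1}[\ell(x)\ge t]$.
\end{proof}

\begin{theorem}\label{t:three}
Let $d\ge\log n$.
\begin{enumerate}
\item[(a)] Every $X_n$ has a three-layer perfect encoder with $d$ output nodes and at most $n^2/2^{d+1}+O(\sqrt D\log^{3/2}n)$ hidden nodes.
\item[(b)] If $D\ge2\log n$, then for some $X_n$ every perfect encoder with $d$ output nodes and at most three layers has $\Omega(n^2/(2^d\log^2n))$ non-input nodes.
\end{enumerate}
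\end{theorem}
\begin{proof}
(a) Let $\pi:\{0,1\}^D\to\{0,1\}^d$ consist of $d_0=\min\{d,\lceil2\log n\rceil\}$ independent random parities, followed by zeros. For some choice, the number of pairs of $X_n$ with equal images is at most $\lfloor n^2/2^{d_0+1}\rfloor$. This is at most $n^2/2^{d+1}$, since it is 0 when $d_0<d$. Put one vector from each such pair into a set $V$. Then $\pi$ is injective on $X_n\setminus V$. As $2^d\ge n$, its restriction to that set extends to an injection $z:X_n\to\{0,1\}^d$.

The hidden layer consists of the detectors $\delta_v$, $v\in V$, and the nodes of Lemma \ref{l:parity} for the $d_0$ parities. On $X_n$,
\[
z_k(x)=\pi_k(x)+\sum_{v\in V}\big(z_k(v)-\pi_k(v)\big)\delta_v(x).
\]
This is a linear form in the hidden nodes. Output node $k$ tests whether it is at least 1.

(b) We adapt the counting bound for families of perfect hash functions \cite{FK,Meh}. The claim is trivial for $d>2\log n$, so assume $d\le2\log n$. Put $q=\lceil2\log n\rceil$ and work in a $q$-dimensional subcube. Suppose that each of its $n$-element subsets has an encoder as in the statement with at most $K$ non-input nodes, where $K\ge d$. By copying and padding, each such encoder becomes a three-layer BTN with exactly $K$ hidden nodes. By (F1), the number $F$ of maps on the subcube that these BTNs compute satisfies
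\[
\log F\le\big(K(q+1)+d(K+1)\big)\log(2^q+1)=O(K\log^2n).
\]

Draw $n$ independent uniform points of the subcube. They are distinct with probability at least $1/2$. Under a fixed map, the probability that their images are distinct is $n!$ times the $n$th elementary symmetric polynomial in the probabilities of the $2^d$ values. By Maclaurin's inequality it is largest for equal probabilities, so it is at most
\[
\prod_{i<n}(1-i/2^d)\le\exp\big(-n(n-1)/2^{d+1}\big).
\]
Hence $F\ge\frac12\exp(n(n-1)/2^{d+1})$. Comparing the two bounds on $F$ proves (b).
\end{proof}

With a fourth layer, the shortest possible code can be computed by a small network with unit weights. We group the vectors by prefixes, as is done in \cite{Raj}, and identify a vector within its group by repeated hashing.

\begin{theorem}\label{t:four}
For every $X_n$, some four-layer BTN with unit weights and $O(\sqrt n\log n+\sqrt D\log^{5/2}n)$ hidden nodes maps each $x^i$ to the $\lceil\log n\rceil$-bit representation of $i$.
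\end{theorem}
\begin{proof}
Put $d=\lceil\log n\rceil$ and $B=\lceil\sqrt n/\log n\rceil$. As long as at least $B$ vectors are unassigned, choose a longest string that is a prefix of at least $B$ of them. The unassigned vectors with this prefix form a new group. By maximality of the string, the group has at most $2B$ members. Any vectors left at the end form one more group, for which we choose the empty string.

Let $P$ be the set of chosen strings, so that $|P|\le n/B+1$. No string extends or equals one chosen earlier. Therefore the group of $x\in X_n$ is that of its longest prefix $p(x)$ in $P$. Let $A_p(x)=[p\text{ is a prefix of }x]$, which is a detector. For any $\psi:P\to\{0,1\}$, telescoping gives
\begin{equation}\label{e:prefix}
\psi(p(x))=\sum_{p\in P}\big(\psi(p)-\psi(p^-)\big)A_p(x).
\end{equation}
Here $p^-$ is the longest proper prefix of $p$ in $P$, and $\psi(p^-)$ means 0 if there is none. All coefficients are in $\{-1,0,1\}$.

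Let each of $\pi^1,\dots,\pi^{d+1}$ consist of $b=\lceil\log(4B)\rceil$ random parities, all independent. Say that $\pi^l$ \emph{isolates} $x$ if no other member of the group of $x$ has the same image. This fails with probability at most $2B/2^b\le1/2$. Since $n2^{-(d+1)}<1$, we can fix the parities so that every $x\in X_n$ is isolated by some $\pi^l$.

The second layer consists of the nodes $A_p$ and, separately for each parity, the nodes of Lemma \ref{l:parity}. For $l\le d+1$, $v\in\{0,1\}^b$ and $k\le d$, define $\psi_{l,v,k}(p)$ as follows. If the group of $p$ has exactly one member $x^i$ with $\pi^l(x^i)=v$, it is the $k$th bit of $i$. Otherwise it is 0. The third layer consists of the nodes
\[
\eta_{l,v,k}=\Big[\sum_{t=1}^b(2v_t-1)\pi^l_t(x)+\psi_{l,v,k}(p(x))\ge1+\sum_{t=1}^bv_t\Big].
\]
By Lemma \ref{l:parity} and (\ref{e:prefix}), these are threshold functions of the second layer with unit weights. On input $x^i$, the node $\eta_{l,v,k}$ is 1 exactly when $v=\pi^l(x^i)$, the map $\pi^l$ isolates $x^i$, and the $k$th bit of $i$ is 1. Hence the output node $[\sum_{l,v}\eta_{l,v,k}\ge1]$ computes that bit.

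The second layer has $O(n/B+\sqrt D\log^{5/2}n)$ nodes, and the third has $(d+1)2^bd=O(\sqrt n\log n)$.
\end{proof}

\section{Difficulty of Shallow Decoding}

A decoder with fewer than four layers cannot be small. The proof is a counting argument like that of \cite[Theorem 4]{AM}, which part (a) refines. We count the behaviours of each node only on the codewords in use.

\begin{theorem}\label{t:dec}
There is a constant $c>0$ with the following property. For $1\le d\le D/2$ there is a set $Y\subseteq\{0,1\}^D$ of at most $n$ vectors such that every BTN with $d$ inputs whose range contains $Y$ has more than $c\min\{n,K\}$ non-output nodes, where
\begin{enumerate}
\item[(a)] $K=\sqrt{nD/\log n}$ for any number of layers;
\item[(b)] $K=\sqrt{nD}$ for any number of layers and unit weights;
\item[(c)] $K=nD/(d\log n)$ for at most three layers;
\item[(d)] $K=n$ for two layers.
\end{enumerate}
\end{theorem}
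\begin{proof}
In each case put $k=\lfloor c\min\{n,K\}\rfloor$. We count the lists of $n$ output vectors that can be produced by a BTN of the given kind with at most $k$ non-output nodes. If $k<d$ there are none. Otherwise add constant nodes to make the number exactly $k$, and order the nodes layer by layer.

There are $2^{nd}\le2^{nD/2}$ lists of $n$ inputs. Fix one. The number of possibilities for the values of all hidden nodes on this list is bounded as follows, where $c\le1/32$.
\begin{enumerate}
\item[(a)] Each hidden node is a threshold function of the fewer than $k$ nodes before it. By (F1), the number is at most $(n+1)^{k^2}\le2^{2c^2nD}$.
\item[(b)] Each hidden node is one of at most $3^k(2k+2)\le2^{4k}$ functions of the nodes before it. The number is at most $2^{4k^2}\le2^{4c^2nD}$.
\item[(c)] Each hidden node is a threshold function of the $d$ inputs. The number is at most $(n+1)^{(d+1)k}\le2^{4cnD}$.
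\item[(d)] The only hidden nodes are the added ones, and the number is 1.
\end{enumerate}
Each of these bounds is at most $2^{nD/8}$. Given the values of the non-output nodes, each of the $D$ output nodes has at most $\sum_{i\le k+1}\binom ni$ lists of values. Since $k\le cn$, this is at most $2^{n/8}$ for small $c$ and large $n$.

The four cases together produce at most $4\cdot2^{3nD/4}<2^{nD}$ lists. Let $Y$ be the set of entries of a list that is not produced.
\end{proof}

\section{Perfect Encoding and Decoding with Few Layers}

It remains to attach decoders to our encoders. Part (c) of the next lemma is the decoder of \cite{AM}, repeated here to exhibit its weights. Part (b) attains the same size for an arbitrary set of codewords, which our shallow encoders require. It uses the telescopic sums of \cite{Min,SRK}, in the manner of \cite[Theorem 12]{M}.

\begin{lemma}\label{l:dec}
Let $z^0,z^1,\dots$ be at most $n$ distinct vectors of $\{0,1\}^d$, and let $x^0,x^1,\ldots\in\{0,1\}^D$. The map $z^i\mapsto x^i$ is computed by
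\begin{enumerate}
\item[(a)] a three-layer BTN with at most $n$ hidden nodes;
\item[(b)] a four-layer BTN with $O(\sqrt{nD}+D+d)$ hidden nodes;
\item[(c)] if $d=\lceil\log n\rceil$, a four-layer BTN with unit weights and $O(\sqrt{nD}+D)$ hidden nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Output node $j$ is $[\sum_ix^i_j\delta_{z^i}(z)\ge1]$.

(b) Let $b(z)$ be the integer with binary digits $z$. Renumber so that the values $b_i=b(z^i)$ increase. Put $B=\lceil\sqrt{n/D}\rceil$ and $r=\lceil n/B\rceil$. Extend the list of the $b_i$ to $rB$ increasing integers, with $x^i=0$ for the new indices.

The second layer contains a copy of $z$ and the nodes $\alpha_h=[b(z)\ge b_{hB}]$, $0\le h<r$. Set $\alpha_r=0$. On input $z^{kB+\ell}$, where $0\le\ell<B$, we have $\alpha_h-\alpha_{h+1}=[h=k]$. Any function of $k$ is therefore a linear form in the $\alpha_h$. So for $0\le t<B$ and $1\le j\le D$ the third layer can compute
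\[
u_{j,t}=\big[b(z)\ge b_{kB+t}+1-x^{kB+t}_j\big],\qquad v_t=\big[b(z)\ge b_{kB+t}+1\big].
\]
Then $u_{j,t}-v_t=[t=\ell]\,x_j^{kB+t}$, and output node $j$ is $[\sum_t(u_{j,t}-v_t)\ge1]$. There are $d+r+B(D+1)$ hidden nodes.

(c) Let $q\ge0$ be the least integer with $2^q\ge\sqrt{n/D}$. Split $z=(z',z'')$, where $z''$ has $q$ bits. Let $y(z)$ be the required output, or 0 if none is required. The second layer consists of all detectors $\delta_u(z')$ and $\delta_v(z'')$. The third consists of the nodes $\eta_{j,v}=[\delta_v(z'')+\sum_uy_j(u,v)\delta_u(z')\ge2]$. Output node $j$ is $[\sum_v\eta_{j,v}\ge1]=y_j(z)$. There are $2^{d-q}+2^q(D+1)=O(\sqrt{nD}+D)$ hidden nodes.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:upper}
Every $X_n$ has the following perfect autoencoders.
\begin{enumerate}
\item[(a)] Seven layers, unit weights, $\lceil\log n\rceil$ middle nodes, and $O(\sqrt{nD}+\sqrt n\log n+D)$ hidden nodes.
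\item[(b)] Six layers, any number $d\ge\log n$ of middle nodes, and at most $n^2/2^{d+1}+O(\sqrt{nD}+D+d)$ hidden nodes.
\item[(c)] Five layers, any number $d\ge\tau(n,D)$ of middle nodes, and $O(\sqrt{nD}+D+d)$ hidden nodes.
\item[(d)] Four layers, any number $d\ge\tau(n,D)$ of middle nodes, and at most $n+d$ hidden nodes.
\end{enumerate}
In particular, $O(\sqrt{nD}+D)$ hidden nodes suffice with six layers and $\lceil\frac32\log n\rceil$ middle nodes, and with five layers and $O(n^{1/3})$ middle nodes.
\end{theorem}
\begin{proof}
For (a), combine Theorem \ref{t:four} with Lemma \ref{l:dec}(c). For (b), combine Theorem \ref{t:three}(a) with Lemma \ref{l:dec}(b). In both cases note that $\sqrt D\log^{5/2}n=O(\sqrt{nD})$. For (c) and (d), combine a two-layer perfect encoder with parts (b) and (a) of Lemma \ref{l:dec}, respectively. The last sentence follows from (b), (c) and Theorem \ref{t:tauup}.
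\end{proof}

Each of these four sizes is optimal up to a polylogarithmic factor in the range covered by the next theorem.

\begin{theorem}\label{t:lower}
Let $\log n\le d\le D/2$ and $D\le n$, and write $N_L=N_L(n,D,d)$.
\begin{enumerate}
\item[(a)] For every $L$, $N_L=\Omega(\sqrt{nD/\log n})$. With unit weights, $\Omega(\sqrt{nD})$ hidden nodes are necessary.
\item[(b)] $N_6=\Omega(n^2/(2^d\log^2n))$.
\item[(c)] If $d<\tau(\lfloor n/2\rfloor,D)$, then $N_5=\Omega(n/\log n)$. If also $D\ge\log^4n$, then $N_5=\Omega(n)$.
\item[(d)] $N_4=\Omega(n/\log n)$. If $d<\tau(\lfloor n/2\rfloor,D)$, then $N_4=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\nu=\lfloor n/2\rfloor$, and let $Y$ be the set of Theorem \ref{t:dec} with $\nu$ in place of $n$. A perfect autoencoder for a set is also one for each of its subsets. Its hidden nodes include the non-input nodes of the encoder and the non-output nodes of the decoder. Part (a) thus follows from Theorem \ref{t:dec}(a) and (b). By Theorem \ref{t:dec}(c), an autoencoder for $Y$ whose decoder has at most three layers has
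\begin{equation}\label{e:shallow}
\Omega\big(\min\{n,\ nD/(d\log n)\}\big)
\end{equation}
hidden nodes, which is $\Omega(n/\log n)$.

(b) Let $X$ be the set of Theorem \ref{t:three}(b) with $\nu$ in place of $n$. Consider an autoencoder for $X\cup Y$ with at most six layers. If its encoder has at most three layers, that theorem gives the bound. Otherwise its decoder has at most three layers, and (\ref{e:shallow}) gives the bound because $2^d\ge n$.

(c) Let $X$ be a set of at most $\nu$ vectors that has no two-layer perfect encoder with $d$ outputs. In an autoencoder for $X\cup Y$ with at most five layers, the encoder has at least three layers. The decoder then has at most three, and (\ref{e:shallow}) applies. Theorem \ref{t:tauup} implies $d=O(\sqrt D\log n)$, so (\ref{e:shallow}) is $\Omega(n)$ when $D\ge\log^4n$.

(d) With at most four layers in all, the decoder has at most three, and (\ref{e:shallow}) applies. If $d<\tau(\nu,D)$, take $X\cup Y$ as in (c). The decoder must now have two layers, so $d>c\nu$ by Theorem \ref{t:dec}(d). For large $n$ this contradicts $d<\tau(\nu,D)\le2400\,\nu^{1/3}$.
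\end{proof}

Together, the two theorems give the statements made in the introduction.

\begin{corollary}\label{c:main}
Fix a sufficiently large constant $A$. Let $n$ be large and $\log^3n\le D\le n/\log^3n$, and let $d_L$ be the least $d$ with $N_L(n,D,d)\le A\sqrt{nD}$. Then
\begin{gather*}
d_7=\lceil\log n\rceil,\qquad
\tfrac12\log\frac{n^3}D-2\log\log n-O(1)\le d_6\le\Big\lceil\tfrac12\log\frac{n^3}D\Big\rceil,\\
\tau(\lfloor n/2\rfloor,D)\le d_5\le\tau(n,D),\qquad d_4>D/2 .
\end{gather*}
The value of $d_7$ is attained with unit weights.
\end{corollary}
\begin{proof}
Since $2^D\ge n$, injectivity forces $d\ge\log n$. The upper bounds follow from Theorem \ref{t:upper}. All of them are $o(D)$, because $\tau(n,D)=O(\sqrt D\log n)$, so Theorem \ref{t:lower} applies to the smaller values of $d$. Its part (b) gives the lower bound on $d_6$. Parts (c) and (d) give those on $d_5$ and $d_4$, because $\sqrt{nD}=o(n/\log n)$.
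\end{proof}

\begin{remark}
The larger middle layer of our six-layer network is unavoidable. The network of \cite[Theorem 22]{M} has $d\le\log n+2$, and for such $d$ six layers require $\Omega(n/\log^2n)$ hidden nodes when $2d\le D\le n$. This exceeds $O(D\sqrt n)$ for $D=o(\sqrt n/\log^2n)$.

The position of the middle layer in our five-layer network, directly after the input, is unavoidable too. In any other position the decoder has at most three layers, and (\ref{e:shallow}) applies.
\end{remark}

\section{Conclusion}

We have determined how the compression achievable with $O(\sqrt{nD})$ threshold nodes depends on the number of layers. Seven layers give the shortest possible code, even with unit weights. Six layers give a code that is longer by a factor of at most $3/2$, up to rounding. Five layers give a code of length about $\min\{\sqrt D,n^{1/3}\}$, and four layers cannot halve the dimension.

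Some logarithmic gaps remain. For $D\ge n^{2/3}$ our bounds on $\tau(n,D)$ differ by a factor of order $(\log n)^{1/3}$, and for $D=n^{o(1)}$ by a factor of order at most $\log n$. The bounds on $N_6$ differ by a factor of order at most $\log^2n$. We also do not know whether the five- and six-layer constructions can be carried out with unit weights.

\begin{thebibliography}{99}
\small
\bibitem{AM} T. Akutsu and A. A. Melkman. On the size and width of the decoder of a Boolean threshold autoencoder. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 36 (2025), 3855--3862. arXiv:2112.10933.
\bibitem{Ant} M. Anthony. \emph{Discrete Mathematics of Neural Networks: Selected Topics}. SIAM, 2001.
\bibitem{Baum} E. B. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity} 4 (1988), 193--215.
\bibitem{FK} M. L. Fredman and J. Koml\'os. On the size of separating systems and families of perfect hash functions. \emph{SIAM J. Algebraic Discrete Methods} 5 (1984), 61--68.
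\bibitem{Har} I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024. arXiv:2410.19092.
\bibitem{Mat} J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{Meh} K. Mehlhorn. On the program size of perfect and universal hash functions. \emph{FOCS}, 1982, 170--175.
\bibitem{M} A. A. Melkman, S. Guo, W.-K. Ching, P. Liu and T. Akutsu. On the compressive power of Boolean threshold autoencoders. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 34 (2023). Theorem numbers refer to arXiv:2004.09735 (April 2020).
\bibitem{Min} R. C. Minnick. Linear-input logic. \emph{IRE Trans. Electronic Computers} EC-10 (1961), 6--16.
\bibitem{ON} P. E. O'Neil. Hyperplane cuts of an $n$-cube. \emph{Discrete Math.} 1 (1971), 193--195.
\bibitem{Raj} S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. \emph{NeurIPS}, 2021. arXiv:2106.07724.
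\bibitem{SRK} K.-Y. Siu, V. P. Roychowdhury and T. Kailath. Depth-size tradeoffs for neural computation. \emph{IEEE Trans. Computers} 40 (1991), 1402--1412.
\bibitem{Sun} L. Sun, C. Wu, W.-K. Ching and T. Akutsu. On the compressive power of autoencoders with linear and ReLU activation functions. \emph{Neural Computation} 37 (2025). doi:10.1162/neco\_a\_01729.
\end{thebibliography}

\end{document}
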